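# One Singular Value per Inertial Direction: Worst-Case Rates of Multi-step Relaxed Projection Methods for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-step and multi-step inertial methods for the Split Feasibility Problem (SFP) are proposed in the expectation that longer inertia is faster. We determine the worst-case gain when each projection onto $\mathcal Q$ is *relaxed*, that is, replaced by the projection onto an arbitrary closed convex superset. A method has *depth* $k$ if it retains one point and $k$ directions between projections. This covers $k$-step inertia with any rule for the coefficients and step sizes.

If the operator $\mathcal B$ has rank at least $k+2$, then for all large $N$ the best relaxed residual that depth $k$ can guarantee after $N$ projections is $\sigma_{k+1}(\mathcal B)R/\sqrt N$, up to absolute constants. Here $\sigma_{k+1}$ is the $(k+1)$-st singular value and $R$ bounds the initial distance to the solution set. A self-adaptive algorithm attains this rate given $R$ and $N$, without knowing $\|\mathcal B\|$ or any singular value. When $\mathcal C$ is the whole space and $\mathcal B$ has rank three, two-step inertia reaches residual $\varepsilon$ in $O(\log(1/\varepsilon))$ relaxed projections, while every one-step method needs order $\varepsilon^{-2}$.

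Two further results, also for $\mathcal C$ the whole space, show the role of the relaxation. For compact operators in infinite dimensions, a weaker lower bound on each depth persists under any fixed positive relative projection error. With exact projections and exact arithmetic, one-step inertia already has logarithmic complexity for every operator of finite rank.

**KEYWORDS:** Split feasibility problem; Multi-step inertia; Self-adaptive step size; Singular values; Lower complexity bounds.

## INTRODUCTION

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, let $\mathcal C\subseteq\mathcal H_1$ and $\mathcal Q\subseteq\mathcal H_2$ be nonempty, closed and convex, and let $\mathcal B:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator. The SFP of Censor and Elfving (1994) asks for

$$x\in\mathcal C\quad\text{with}\quad \mathcal Bx\in\mathcal Q. \tag{1}$$

We assume that its solution set $\mathcal S$ is nonempty and that the starting point satisfies $\operatorname{dist}(x_0,\mathcal S)\le R$.

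The CQ algorithm of Byrne (2002) is projected gradient descent for $h(x)=\frac12\|\mathcal Bx-P_{\mathcal Q}\mathcal Bx\|^2$. Because $P_{\mathcal Q}$ may be expensive, Yang (2004) replaced $\mathcal Q$ at iteration $n$ by a half-space $\mathcal Q_n\supseteq\mathcal Q$. López et al. (2012) removed $\|\mathcal B\|$ from both algorithms by using Polyak's step size. The norm remains in the rate, however: their Fejér inequality bounds the smallest of the first $N$ residuals by a multiple of $\|\mathcal B\|R/\sqrt N$.

Inertia is the usual proposal for doing better. Consider the recursion

$$\begin{cases} w_n=P_{\mathcal C}\Big(x_n+\sum_{j=1}^k\gamma_{n,j}(x_{n-j+1}-x_{n-j})\Big),\\[2pt] r_n=\mathcal Bw_n-P_{\mathcal Q_n}\mathcal Bw_n,\\[2pt] x_{n+1}=w_n-\lambda_n\mathcal B^*r_n,\end{cases}\tag{2}$$

with $x_{-k}=\dots=x_0$. For $\mathcal Q_n=\mathcal Q$ and Polyak's step, Vinh et al. (2023) studied the case $k=1$. Mohammed et al. (2026), whose paper is our starting point, proposed the case $k=2$ under the name TISGA. Related two-step methods appear in Adamu et al. (2025) and Peng et al. (2026). These works follow Polyak's (1987) suggestion that more inertial steps should give faster convergence.

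The evidence for this suggestion concerns particular coefficient rules. Liang (2016) and Poon and Liang (2019) give examples in which longer extrapolation helps. Arjevani et al. (2016) obtain a gain for stationary methods on quadratics with a spectral gap. Once the coefficients are free, linear equations show no gain, since the conjugate gradient method needs only one stored direction. The classical lower bounds of Nemirovsky and Yudin (1983) do not depend on $k$ at all.

We therefore ask whether $k+1$ inertial steps can beat *every* method with $k$ steps, and by how much. The results are as follows.

1. For arbitrary closed convex sets $\mathcal Q_n\supseteq\mathcal Q$, rank at least $k+2$ and large $N$, retaining $k$ inertial directions replaces $\|\mathcal B\|$ in the rate by $\sigma_{k+1}(\mathcal B)$. No rule improves on this by more than an absolute constant (Theorem 10).
2. For such sets and $\mathcal C=\mathcal H_1$, recursion (2) itself has logarithmic complexity exactly when $\operatorname{rank}\mathcal B\le k+1$ (Theorem 12).
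3. For compact $\mathcal B$ and infinite-dimensional $\mathcal H_2$, a lower bound governed by $\sigma_{O(k\log N)}(\mathcal B)$ persists when the projections have a fixed, arbitrarily small relative error (Theorem 13).
4. With exact projections, exact arithmetic and $\mathcal C=\mathcal H_1$, the separation in item 2 disappears for operators of finite rank (Theorem 14).

The closest lower bounds that we know of are the memory–query trade-offs of Marsden et al. (2022) and, for feasibility problems, Blanchard (2024). They apply to a broader class of algorithms, whose memory is measured in bits. They do not resolve the effect of one extra vector or involve the spectrum of an operator.

Gains from spectral decay are classical for conjugate gradients (Axelsson & Lindskog, 1986). Karmarkar et al. (2025) obtained them for bilinear games by storing a growing number of directions.

Our algorithm combines Polyak's step with the space dilation of Shor (1985); see Rodomanov and Nesterov (2023) for a full-memory hybrid of subgradient and ellipsoid steps. Low-rank metrics with a log-determinant analysis are used in the sketched online Newton method of Luo et al. (2016). The new ingredient in the algorithm is the rule for discarding a direction. It yields the exact index $k+1$ with a constant independent of $k$.

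Section 2 defines the model. Section 3 contains the algorithm and the proofs. Sections 4 and 5 give examples and the cost of an iteration, and Section 6 concludes.

## PRELIMINARIES

We write $z\otimes z$ for the operator $y\mapsto\langle z,y\rangle z$, and $\|x\|_G^2=\langle Gx,x\rangle$. The singular values of $\mathcal B$ are

$$\sigma_j=\sup_{\substack{U\subseteq\mathcal H_2\\ \dim U=j}}\ \min_{u\in U,\ \|u\|=1}\|\mathcal B^*u\|,$$

with $\sigma_j=0$ if $j>\dim\mathcal H_2$. Thus $\sigma_1=\|\mathcal B\|$, and $\sigma_j>0$ exactly when $\operatorname{rank}\mathcal B\ge j$.

**Remark 1.** Let $\mathcal Q_n\supseteq\mathcal Q$ be closed and convex, and put $r=\mathcal Bw-P_{\mathcal Q_n}\mathcal Bw$. The variational inequality for projections gives

$$\langle\mathcal B^*r,\,w-q\rangle\ge\|r\|^2\qquad(q\in\mathcal S).\tag{3}$$

If $\mathcal Q_n=\{z:\langle u,z-\mathcal Bx^*\rangle\le0\}$ and $\langle\mathcal B^*u,w-x^*\rangle>0$, then

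$$r=\frac{\langle\mathcal B^*u,\,w-x^*\rangle}{\|u\|^2}\,u.\tag{4}$$

**Definition 2.** A method has *depth* $k$ if it generates nonempty affine subspaces $M_n\subseteq\mathcal H_1$ of dimension at most $k$ as follows. It starts from $M_0=\{x_0\}$. At iteration $n$ it chooses $v_n\in M_n$, sets $w_n=P_{\mathcal C}v_n$, and receives $r_n=\mathcal Bw_n-P_{\mathcal Q_n}\mathcal Bw_n$. It then chooses

$$M_{n+1}\subseteq\operatorname{aff}(M_n\cup\{w_n\})+\mathbb R\,\mathcal B^*r_n.$$

The choices may depend in any way on $\mathcal B$, $\mathcal C$, $R$, the number of iterations allowed, and all earlier observations.

Recursion (2) has depth $k$ for all real $\gamma_{n,j}$ and $\lambda_n$: take $M_n=\operatorname{aff}\{x_{n-k},\dots,x_n\}$. In particular, TISGA started from equal initial points has depth two. For $\mathcal C=\mathcal H_1$, the heavy-ball, Nesterov and conjugate gradient recursions have depth one.

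**Definition 3.** The *optimal residual at depth* $k$ is

$$E_k(N)=\inf_{\text{methods of depth }k}\ \ \sup_{\mathcal C,\ \mathcal Q,\ (\mathcal Q_n)}\ \ \min_{0\le n<N}\|r_n\|.$$

Here $\mathcal B$, $x_0$ and $R$ are fixed. The supremum is over all problems (1) with $\operatorname{dist}(x_0,\mathcal S)\le R$ and all closed convex sets $\mathcal Q_n\supseteq\mathcal Q$. Each $\mathcal Q_n$ may depend on the run so far. The sets $\mathcal Q_n$ need not come from subgradients of one fixed function.

**Lemma 4.** Let $\theta>0$, and let $A$ be a positive semidefinite operator on $\mathcal H_2$ of rank at most $k$. Then

$$\Phi(A):=\log\det(I+\mathcal B^*A\mathcal B)-\theta^2\operatorname{tr}A\ \le\ \Lambda(\theta):=2\sum_{j=1}^k\log\max\{1,\sigma_j/\theta\}.$$

**Proof.** Let $K$ be the compression of $\mathcal B\mathcal B^*$ to $U=\operatorname{ran}A$. Its $j$-th largest eigenvalue is at most $\sigma_j^2$. Obtain $\hat K\succeq K$ by raising every eigenvalue below $\theta^2$ to $\theta^2$. Taking the determinants on the right over $U$, we get

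$$\det(I+\mathcal B^*A\mathcal B)\le\det(I+A^{1/2}\hat KA^{1/2})=\det(\hat K/\theta^2)\,\det(\theta^2\hat K^{-1}+\theta^2A).$$

The first factor is at most $e^{\Lambda(\theta)}$. The second is at most $\det(I+\theta^2A)\le e^{\theta^2\operatorname{tr}A}$. □

**Lemma 5** (ellipsoid method; see Grötschel et al., 1988, Chapter 3). Let $W$ be a Euclidean space of dimension $d$, let $q\in W$ with $\|q\|\le R$, and let $\kappa>0$. Start the central-cut ellipsoid method (bisection if $d=1$) from the ball of radius $R+\kappa$ about $c_0=0$. Call a nonzero $g_i\in W$ a *valid cut* at the centre $c_i$ if $\langle g_i,c_i-q\rangle\ge\kappa\|g_i\|$. The method can receive at most

$$2d(d+1)\log(1+R/\kappa)$$

successive valid cuts. Moreover, $c_i\in\operatorname{span}\{g_0,\dots,g_{i-1}\}$ and $\|c_i\|\le2^i(R+\kappa)$.

Indeed, a valid cut retains the ball of radius $\kappa$ about $q$ and multiplies the volume by at most $e^{-1/(2d+2)}$. The last two assertions follow by induction from the update formulas.

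## MAIN RESULTS

The following algorithm stores vectors $z_1,\dots,z_k\in\mathcal H_2$ and the inertial directions $d_j=\mathcal B^*z_j$. At iteration $n$ we write

$$A_n=\sum_{j=1}^kz_j\otimes z_j,\qquad G_n=I+\mathcal B^*A_n\mathcal B=I+\sum_{j=1}^kd_j\otimes d_j.$$

> **Algorithm 1: Self-adaptive method with $k$ inertial directions**
>
> **Initialization:** Choose integers $k,N\ge1$ and $0<\alpha\le N^{-1/2}$. Set $z_j=0$ and $d_j=0$ for $j\le k$. For $n=0,\dots,N-1$, perform the following steps.
>
> **Step 1 (projected inertial point).** Let $w_n$ minimize $\|w-x_n\|_{G_n}$ over $w\in\mathcal C$.
>
> **Step 2 (residual and step size).** Obtain $r_n$, and stop if $r_n=0$. Put
> $$g_n=\mathcal B^*r_n,\qquad \omega_n=\|g_n\|_{G_n^{-1}},\qquad \lambda_n=\frac{\|r_n\|^2}{\omega_n^2}+\frac{\alpha R}{(1+\alpha)\omega_n}.$$
>
> **Step 3 (update).** Put
> $$x_{n+1}=w_n-\lambda_nG_n^{-1}g_n,\qquad z_{k+1}=\frac{\sqrt\alpha}{\omega_n}r_n,\qquad d_{k+1}=\frac{\sqrt\alpha}{\omega_n}g_n.$$
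>
> **Step 4 (discard one direction).** If $z_1,\dots,z_{k+1}$ are linearly dependent, choose a unit vector $c\in\mathbb R^{k+1}$ with $\sum_jc_jz_j=0$. Otherwise choose a unit vector $c$ minimizing $\|\sum_jc_jd_j\|/\|\sum_jc_jz_j\|$. Take an orthogonal matrix $O$ with last column $c$. For all $j\le k$, replace $z_j$ by $\sum_iO_{ij}z_i$ and $d_j$ by $\sum_iO_{ij}d_i$.

**Remark 6.** We record four properties of the algorithm.

(a) By (3), $\omega_n>0$ whenever $r_n\ne0$. The first term of $\lambda_n$ is Polyak's step in the metric $G_n$. No singular value of $\mathcal B$ is an input.

(b) The optimality condition in Step 1 reads $w_n=P_{\mathcal C}(w_n+G_n(x_n-w_n))$, that is,

$$w_n=P_{\mathcal C}\Big(x_n+\sum_{j=1}^k\gamma_jd_j\Big),\qquad\gamma_j=\langle d_j,x_n-w_n\rangle.\tag{5}$$

So the inertial point is projected onto $\mathcal C$, as in (2).

(c) We have $G_n^{-1}g_n\in g_n+\operatorname{span}\{d_1,\dots,d_k\}$. Together with (5), this shows that the algorithm has depth $k$, with $M_n=x_n+\operatorname{span}\{d_1,\dots,d_k\}$.

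(d) Put $\tilde A_n=A_n+\alpha\,\omega_n^{-2}\,r_n\otimes r_n$, and let $z=\sum_jc_jz_j$ be the vector discarded in Step 4. Orthogonality of $O$ and the definition of $\sigma_{k+1}$ give

$$A_{n+1}=\tilde A_n-z\otimes z,\qquad\|\mathcal B^*z\|\le\sigma_{k+1}\|z\|.\tag{6}$$

In the next two lemmas we assume that the algorithm does not stop early.

**Lemma 7.** Algorithm 1 satisfies $\displaystyle\sum_{n<N}\frac{\|r_n\|^4}{\omega_n^2}\le(1+N\alpha^2)R^2$.

**Proof.** Take $q\in\mathcal S$ with $\|x_0-q\|\le R$. Put $\Delta_n=\|x_n-q\|_{G_n}^2$ and $b_n=\|r_n\|^2/\omega_n$. We show that $\Delta_n\le4R^2$ implies

$$\Delta_{n+1}\le\Delta_n-b_n^2+\alpha^2R^2.\tag{7}$$

Let $e=w_n-q$. Since $w_n$ is the projection of $x_n$ onto $\mathcal C$ in the metric $G_n$, we have $\|e\|_{G_n}^2\le\Delta_n$. The vector $p=G_n^{-1}g_n/\omega_n$ has $G_n$-norm one. Put $\xi=\langle G_np,e\rangle=\langle g_n,e\rangle/\omega_n$. By (3) and the Cauchy–Schwarz inequality, $b_n\le\xi\le2R$. Hence $s=\xi-b_n$ lies in $[0,2R]$, and $\xi^2\ge s^2+b_n^2$.

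With $\zeta=\alpha R/(1+\alpha)$, we have $x_{n+1}-q=e-(b_n+\zeta)p$. By (6), $G_{n+1}\preceq G_n+\alpha\,\omega_n^{-2}g_n\otimes g_n$. Therefore

$$\begin{aligned}\Delta_{n+1}&\le\|e\|_{G_n}^2-\xi^2+(1+\alpha)(s-\zeta)^2\\&\le\Delta_n-b_n^2+\alpha s(s-2R)+\frac{\alpha^2R^2}{1+\alpha},\end{aligned}$$

which gives (7). Since $\Delta_0\le R^2$ and $N\alpha^2\le1$, induction gives $\Delta_n\le(1+n\alpha^2)R^2\le2R^2$ for $n\le N$. Summing (7) completes the proof. □

**Lemma 8.** For every $\theta>0$ with $\theta\ge\sigma_{k+1}$, Algorithm 1 satisfies

$$\alpha\theta^2\sum_{n<N}\frac{\|r_n\|^2}{\omega_n^2}\ge N\log(1+\alpha)-\Lambda(\theta).$$

**Proof.** We use $\det(G+y\otimes y)=(1+\|y\|_{G^{-1}}^2)\det G$ twice. For Step 3 it gives

$$\Phi(\tilde A_n)-\Phi(A_n)=\log(1+\alpha)-\alpha\theta^2\|r_n\|^2/\omega_n^2.$$

For Step 4, by (6) and $G_{n+1}\succeq I$, it gives

$$\Phi(A_{n+1})-\Phi(\tilde A_n)=\theta^2\|z\|^2-\log\big(1+\|\mathcal B^*z\|^2_{G_{n+1}^{-1}}\big)\ge\theta^2\|z\|^2-\|\mathcal B^*z\|^2\ge0.$$

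Sum over $n$, and use $\Phi(A_0)=0$ and Lemma 4. □

We turn to the lower bound. The half-spaces will be chosen so that $M_n$ stays in a hyperplane of a $(k+2)$-dimensional space. That hyperplane remains tangent to a slowly moving paraboloid whose initial focus is the solution.

**Lemma 9.** Let $k\ge0$ and $N\ge1$. Let $0<\tau\le\sigma$ with $\sigma<\sigma_{k+1}$ and $\tau<\sigma_{k+2}$. There is a point $x^*$ with $\|x^*-x_0\|=R$ such that the following holds for $\mathcal C=\mathcal H_1$ and $\mathcal Q=\{\mathcal Bx^*\}$. For every method of depth $k$, even one that knows $x^*$, there are half-spaces $\mathcal Q_n\supseteq\mathcal Q$ with

$$\|r_n\|\ge\frac R6\min\Big\{\frac{\sigma}{\sqrt N},\tau\Big\}\quad\text{and}\quad\operatorname{dist}(w_n,\mathcal S)\ge\frac{3R}4\qquad(0\le n<N).$$

**Proof.** Translate so that $x_0=0$, and put $\mu=\min\{\sigma/\sqrt N,\tau\}$.

*The problem.* Choose subspaces $U,U'\subseteq\mathcal H_2$ of dimensions $k+1$ and $k+2$ on which $\|\mathcal B^*u\|\ge\sigma\|u\|$ and $\|\mathcal B^*u\|\ge\tau\|u\|$, respectively. Put $Y=\mathcal B^*U$. The space $\mathcal B^*U'$ has larger dimension than $Y$, so it contains a unit vector $a\perp Y$. Write $(y,s)$ for the point $y+sa$ of $E=Y\oplus\mathbb Ra$. Every $(y,s)\in E$ can be written as

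$$(y,s)=\mathcal B^*u\quad\text{with}\quad\|u\|\le\frac{\|y\|}\sigma+\frac{|s|}\tau.\tag{8}$$

Let $x^*=(0,R)$. At iteration $n$ we shall select $g\in E$ with $\langle g,w_n-x^*\rangle>0$. We write $g=\mathcal B^*u$ as in (8) and use the half-space in (4). Then $\mathcal B^*r_n$ is a multiple of $g$, and

$$\|r_n\|=\langle g,w_n-x^*\rangle/\|u\|.$$

*The invariant.* We maintain $c\in\mathbb R$ and $p\in Y$ such that

$$M_n\subseteq\Pi:=\{(y,s):s=c+\langle p,y\rangle\},\qquad 0\le\Psi:=c+R\|p\|^2\le\frac{nR}{4N}.\tag{9}$$

For $n=0$, take $c=0$ and $p=0$. Suppose that (9) holds for some $n<N$. The point of $\Pi$ nearest to $x^*$ is $f=(Dp,R-D)$, where $D=(R-c)/(1+\|p\|^2)$. Its last coordinate is

$$R-D=\frac{\Psi}{1+\|p\|^2}\in[0,R/4].\tag{10}$$

Thus $\|w_n-x^*\|\ge\|f-x^*\|\ge3R/4$. Since $\mathcal S=x^*+\ker\mathcal B$ and $E\perp\ker\mathcal B$, this is the asserted distance bound. Now write $w_n=(y,s)$.

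*Case 1: $|s|>R/2$.* Take $g=w_n-f$. This vector is parallel to $\Pi$, so (9) persists with the same $c$ and $p$. We have $\langle g,w_n-x^*\rangle=\|g\|^2$, and $\|g\|\ge R/4$ by (10). By (8), $\|u\|\le\sqrt2\|g\|/\tau$. Hence

$$\|r_n\|\ge\frac{\tau R}{4\sqrt2}\ge\frac{\mu R}6.$$

*Case 2: $|s|\le R/2$.* Since $\dim M_n\le k<\dim Y$, there is a unit vector $\nu\in Y$ such that $\langle\nu,\cdot\rangle$ is constant on $M_n$. Write this constant as $2Rb$, and choose the sign of $\nu$ so that $b\ge0$. Define

$$\rho=\langle p,\nu\rangle,\qquad t=\sqrt{(\rho-b)^2+\frac1{4N}},\qquad\rho'=b-t,$$

$$p'=p+(\rho'-\rho)\nu,\qquad c'=c-2Rb(\rho'-\rho),\qquad g=(\nu,\rho').$$

The hyperplane $\Pi'$ defined by $c'$ and $p'$ contains $M_n$, and $g$ is parallel to it. Hence $M_{n+1}\subseteq\Pi'$. Also

$$\Psi'-\Psi=R\big[(\rho'-b)^2-(\rho-b)^2\big]=\frac R{4N},$$

so (9) holds for $n+1$.

It remains to bound the residual. We have

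$$\langle g,w_n-x^*\rangle=2Rb+(b-t)(s-R)=(R+s)b+(R-s)t\ge\frac R2(b+t).$$

Since $|\rho'|\le b+t$ and $b+t\ge1/(2\sqrt N)$, inequality (8) gives

$$\|u\|\le(b+t)\Big(\frac{2\sqrt N}\sigma+\frac1\tau\Big)\le\frac{3(b+t)}\mu.$$

Hence $\|r_n\|\ge\mu R/6$ in this case too. □

**Theorem 10.** For every bounded operator $\mathcal B\neq0$ and all $k,N\ge1$,

$$\frac R6\min\Big\{\frac{\sigma_{k+1}}{\sqrt N},\ \sigma_{k+2}\Big\}\ \le\ E_k(N)\ \le\ \frac{3R}{\sqrt N}\max\Big\{\sigma_{k+1},\ \|\mathcal B\|e^{-\sqrt N/(8k)}\Big\}.\tag{11}$$

Algorithm 1 with $\alpha=N^{-1/2}$ satisfies the upper bound. In particular, if $\operatorname{rank}\mathcal B\ge k+2$ and $\sqrt N\ge\max\{\sigma_{k+1}/\sigma_{k+2},\ 8k\log(\|\mathcal B\|/\sigma_{k+1})\}$, then

$$\frac16\,\frac{\sigma_{k+1}R}{\sqrt N}\ \le\ E_k(N)\ \le\ 3\,\frac{\sigma_{k+1}R}{\sqrt N}.$$

Moreover, $\limsup_{N\to\infty}\sqrt N\,E_k(N)\le\sigma_{k+1}R$.

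**Proof.** The lower bound is trivial if $\sigma_{k+2}=0$. Otherwise let $\sigma\uparrow\sigma_{k+1}$ and $\tau\uparrow\sigma_{k+2}$ in Lemma 9.

For the upper bound we may assume that Algorithm 1 does not stop early. Lemmas 7 and 8 give

$$\min_{n<N}\|r_n\|^2\le\frac{\alpha(1+N\alpha^2)\,\theta^2R^2}{N\log(1+\alpha)-\Lambda(\theta)}\tag{12}$$

for every positive $\theta\ge\sigma_{k+1}$ for which the denominator is positive.

Take $\alpha=N^{-1/2}$, and let $\theta$ be the maximum in (11). Then $\Lambda(\theta)\le\sqrt N/4$ and $N\log(1+\alpha)\ge\sqrt N/2$. So the right side of (12) is at most $8\theta^2R^2/N$.

For the last assertion, fix $\theta>\sigma_{k+1}$ and take $\alpha=N^{-2/3}$. The right side of (12) is then $(1+o(1))\theta^2R^2/N$. Let $\theta\downarrow\sigma_{k+1}$. □

Recursion (2) is more rigid than Definition 2, because it always drops its oldest point. To treat it directly, let $\mathcal C=\mathcal H_1$ and call $(x_{n-k},\dots,x_n)$ the *window*. An iteration is *idle* if $\lambda_n=0$ is fixed in advance. An idle iteration needs no projection.

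**Lemma 11.** Let $T$ be a nonempty affinely independent subset of the affine hull of the window. In fewer than $(k+2)^2$ idle iterations, the window can be made to consist of the points of $T$, padded with copies of one of them, with any chosen entry in the oldest position.

**Proof.** The choice $x_{n+1}=x_{n-k}$ rotates the window. Hence $k+1$ idle iterations can replace any one entry by any point of the current affine hull.

Insert the points of $T$ one at a time. Each is an affine combination of the current entries. By affine independence, some entry not yet replaced has a nonzero coefficient in this combination. Replacing that entry preserves the hull. Finally, overwrite the remaining entries by copies and rotate. The total is at most $(k+1)^2+k$ iterations. □

**Theorem 12.** Let $\mathcal C=\mathcal H_1$ and $k\ge1$. Consider recursion (2) with adaptively chosen real coefficients, and with sets $\mathcal Q_n$ as in Definition 3.

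(a) If $\operatorname{rank}\mathcal B\le k+1$, then for every $\varepsilon>0$ some rule guarantees a residual $\|r_n\|\le\varepsilon$ within

$$k+2+4(k+1)(k+2)\log\big(1+2\|\mathcal B\|R/\varepsilon\big)$$

projections, using at most $(k+2)^2$ iterations per projection.

(b) If $\operatorname{rank}\mathcal B\ge k+2$ and $0<\varepsilon<\sigma_{k+2}R/6$, then every rule needs at least $\sigma_{k+1}^2R^2/(36\varepsilon^2)$ projections in the worst case.

(c) Every method of depth $k-1$ can be reproduced by (2) with the same projections.

**Proof.** Idle iterations do not enlarge the hull of the window, so (b) follows from (11).

For (c), use Lemma 11 to load an affine basis of $M_n$. It has at most $k$ points, so a duplicate can be placed in the oldest position. One iteration at $w_n$ with $\lambda_n\ne0$ then makes the hull equal to $M_n+\mathbb R\mathcal B^*r_n$, which contains $M_{n+1}$.

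For (a), translate so that $x_0=0$. Let $W=\operatorname{ran}\mathcal B^*$. It contains all iterates and the solution $q$ nearest to $0$. Run the method of Lemma 5 in $W$ with $\kappa=\varepsilon/(2\|\mathcal B\|)$. Let $c$ be its current centre, let $M$ be the hull of the window, and put $w=P_Mc$.

If $\dim M<k$, load an affine basis of $M$ with a duplicate in the oldest position. If $\dim M=k$, load an affine basis with $w$ in the oldest position, and let $L$ be the affine hull of the other $k$ points. Obtain the residual $r$ at $w$, and stop if $\|r\|\le\varepsilon$. Otherwise $g=\mathcal B^*r/\|r\|$ satisfies $\|g\|\le\|\mathcal B\|$ and, by (3), $\langle g,w-q\rangle>\varepsilon$.

If $\langle g,w-c\rangle\le\varepsilon/2$, then $g$ is a valid cut at $c$. We pass it to the ellipsoid method and take $\lambda=0$, which preserves $M$.

If $\langle g,w-c\rangle>\varepsilon/2$, then $g$ is not parallel to $M$. There are two cases.

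- If $\dim M<k$, a step with $\lambda\ne0$ raises the dimension of $M$. This happens at most $k$ times in the whole run.
- If $\dim M=k$, then $M+\mathbb Rg=W$. Fix $l_0\in L$ and write $c=l+s(w-l_0)+tg$ with $l\in L$. Choose $s'\ne0$ with $|s'-s|\,\|w-l_0\|\le\kappa$, and take $\lambda=-t/s'$. The new hull $\operatorname{aff}(L\cup\{w-\lambda g\})$ has dimension $k$ and contains $l+s'(w-l_0)+tg$. It therefore passes within $\kappa$ of $c$. The next projection then either stops the run or gives a valid cut.

Apart from the at most $k$ steps that raise the dimension, each centre costs at most two projections. Lemma 5 gives the bound. □

The half-spaces in Lemma 9 may approximate $\mathcal Q$ poorly. We next require

$$\|P_{\mathcal Q_n}\mathcal Bw_n-P_{\mathcal Q}\mathcal Bw_n\|\le\eta\operatorname{dist}(\mathcal Bw_n,\mathcal Q)\tag{13}$$

for a fixed $\eta\in(0,1)$. Then $\operatorname{dist}(\mathcal Bw_n,\mathcal Q)\le\|r_n\|/(1-\eta)$, so the upper bound in (11) controls the true distance.

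The following lower bound copies the run isometrically into a larger problem. This idea comes from Greenbaum's (1989) analysis of conjugate gradients in finite precision. The geometric tail in its proof is the device of Nesterov (2004, Section 2.1.4).

**Theorem 13.** Let $\mathcal B$ be compact, $\dim\mathcal H_2=\infty$ and $\mathcal C=\mathcal H_1$. Let $k\ge0$, $N\ge2$, $0<\eta<1$ and $0\le\varphi<\arcsin\eta$. Put

$$\delta=\log\frac{\cos\varphi}{\sqrt{1-\eta^2}},\qquad\ell=1+\Big\lfloor\frac{\log(5N^2)}\delta\Big\rfloor,\qquad m=(k+2)\ell.$$

There is a closed affine set $\mathcal Q$, with $\operatorname{dist}(x_0,\mathcal S)\le R$, that has the following property. For every method of depth $k$ there are closed convex sets $\mathcal Q_n\supseteq\mathcal Q$ satisfying (13) and

$$\operatorname{dist}(\mathcal Bw_n,\mathcal Q)\ge\frac{\sigma_mR}{7\,N^{1-\varphi/\pi}}\qquad(0\le n<N).$$

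**Proof.** We may assume $\sigma:=\sigma_m>0$. Put $t_l=\sigma e^{-\delta(l-1)/2}$ for $1\le l\le\ell$.

*A diagonal part of $\mathcal B$.* Take an orthonormal sequence $(f_j)$ with $\mathcal B\mathcal B^*f_j=\sigma_j^2f_j$. Choose $m'\ge m$ with $\sigma_{m'}\le t_\ell$. For $j\le m$, a unit vector $u_j\in\operatorname{span}\{f_j,f_{m'+j}\}$ can be chosen so that $\|\mathcal B^*u_j\|$ takes any prescribed value in $[t_\ell,\sigma]$. Prescribe each $t_l$ exactly $k+2$ times.

Both the vectors $u_j$ and the vectors $e_j=\mathcal B^*u_j/\|\mathcal B^*u_j\|$ are orthonormal. Let $U$ and $E$ be their spans, and let $\iota:E\to U$ send $e_j$ to $u_j$. Then $E=\bigoplus_lE_l$ with $\dim E_l=k+2$, and

$$\mathcal B^*\iota e=Te,\qquad P_U\mathcal Be=\iota Te\qquad(e\in E),$$

where $T$ is multiplication by $t_l$ on $E_l$.

*The larger problem.* Let $X$ be the real Hilbert space of square-integrable functions on the unit circle with real Fourier coefficients. Let $X_n$ be the closed span of $\{\zeta^j:j<n\}$. Put $\beta=2-2\varphi/\pi\in(1,2]$ and $\rho=1-1/N$. For $|\zeta|\ge1$ define, using the principal branch,

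$$\psi(\zeta)=\zeta(1-1/\zeta)^\beta,\qquad F(\zeta)=\frac{\sigma^2}5\big(\psi(1/\rho)-\psi(\zeta)\big).$$

We have $N^{-\beta}\le\psi(1/\rho)\le1$. For $0<t<2\pi$,

$$-\psi(e^{it})=\big(2\sin(t/2)\big)^\beta e^{i(t-\pi)\varphi/\pi}.$$

Hence, on the circle,

$$|\arg F|\le\varphi,\qquad\sigma^2N^{-\beta}/5\le|F|\le\sigma^2.\tag{14}$$

The Laurent series of $F$ has real coefficients and highest power $\zeta$, so $FX_n\subseteq X_{n+1}$.

Let $\xi_0$ be the positive multiple of $1/(1-\rho\zeta)$ with norm $R$. Since $F(1/\rho)=0$, the function $F\xi_0$ is holomorphic in $|\zeta|>1$, continuous up to the circle and bounded at infinity. Thus $F\xi_0\in X_1$.

Every $\xi\in\xi_0+X_n$ has the same coefficients as $\xi_0$ from index $n$ on. For $0\le n<N$ we conclude that

$$F\xi\in X_{n+1},\qquad\|\xi\|\ge\rho^nR\ge R/e\qquad(\xi\in\xi_0+X_n).\tag{15}$$

Let $P_l$ be multiplication by the indicator of $\{e^{-\delta}t_l^2<|F|\le t_l^2\}$. These sets are invariant under complex conjugation, and by (14) they partition the circle. So the $P_l$ are mutually orthogonal projections on $X$ with sum $I$, and they commute with $F$.

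*Copying the run.* We maintain an affine subspace $\hat M_n\subseteq\xi_0+X_n$ of dimension at most $k$, and linear isometries $J_l:P_l(\operatorname{span}\hat M_n)\to E_l$, such that

$$J:=\sum_lJ_lP_l\quad\text{maps }\hat M_n\text{ onto }M_n-x^*.$$

For $n=0$, take $\hat M_0=\{\xi_0\}$ and any such isometries. Define $x^*=x_0-J\xi_0$ and $\mathcal Q=\mathcal Bx^*+U^\perp$. Then $x^*\in\mathcal S$ and $\|x^*-x_0\|=R$.

At iteration $n<N$, write $w_n-x^*=J\xi$ with $\xi\in\hat M_n$. The exact residual is $\bar r=\mathcal Bw_n-P_{\mathcal Q}\mathcal Bw_n=\iota TJ\xi$. By (14) and (15),

$$\|\bar r\|^2=\sum_lt_l^2\|P_l\xi\|^2\ge\frac{\sigma^2N^{-\beta}R^2}{5e^2}.$$

Since $5e^2<49$, this is the asserted distance bound.

Each space $P_l(\operatorname{span}\hat M_n+\mathbb RF\xi)$ has dimension at most $k+2=\dim E_l$. We may therefore extend $J_l$ isometrically to it. Put $u=\iota T^{-1}J(F\xi)$. Then

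$$\|u\|^2=\sum_lt_l^{-2}\|FP_l\xi\|^2\le\|\bar r\|^2,$$

$$\langle u,\bar r\rangle=\sum_l\langle FP_l\xi,P_l\xi\rangle\ge e^{-\delta}\cos\varphi\,\|\bar r\|^2=\sqrt{1-\eta^2}\,\|\bar r\|^2.$$

So the angle between $u$ and $\bar r$ is acute, and its sine is at most $\eta$.

The half-space $\mathcal Q_n=\{z:\langle u,z-\mathcal Bx^*\rangle\le0\}$ contains $\mathcal Q$, because $u\in U$. By (4), $r_n$ is the orthogonal projection of $\bar r$ onto $\mathbb Ru$. This proves (13).

Finally, $\mathcal B^*r_n$ is a multiple of $J(F\xi)$. Hence $M_{n+1}-x^*\subseteq J(\hat M_n+\mathbb RF\xi)$. Let $\hat M_{n+1}$ be its preimage in $\hat M_n+\mathbb RF\xi$, and restrict the $J_l$ accordingly. By (15), $\hat M_{n+1}\subseteq\xi_0+X_{n+1}$, which completes the induction. □

Our last theorem shows that Theorem 12(b) fails for exact projections. Its proof computes a vector, uses it, and then subtracts it again. This pattern is borrowed from register programs (Ben-Or & Cleve, 1992). The rule relies on exact arithmetic and is not intended for computation.

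**Theorem 14.** Let $\mathcal C=\mathcal H_1$, $\mathcal Q_n=\mathcal Q$ and $\operatorname{rank}\mathcal B=d<\infty$. For every $\varepsilon>0$ there is an adaptive rule for the real coefficients of (2), with $k=1$, that reaches $\operatorname{dist}(\mathcal Bw_n,\mathcal Q)\le\varepsilon$ within

$$(3^{d+1}+1)\Big(1+2d(d+1)\log\big(1+2\|\mathcal B\|R/\varepsilon\big)\Big)$$

iterations.

**Proof.** Translate so that $x_0=0$, and define $W$, $q$ and $\kappa$ as in the proof of Theorem 12. The gradient $\nabla h$ takes values in $W$ and is Lipschitz with constant $L=\|\mathcal B\|^2$.

For any real $s$ and $\mu$, two iterations of (2) turn the window $(v,0)$ into $(sv+\mu\nabla h(sv),\,0)$. Call this a *move* of $v$. Say that $a\in W$ is *addable at cost* $m$ if, for all $v\in W$ and $t\in\mathbb R$, at most $m$ moves take $v$ to within any prescribed positive distance of $v+ta$. The zero vector has cost $0$. A linear combination of addable vectors is addable at the sum of their costs.

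*If $p$ is addable at cost $m$, then $\nabla h(p)$ is addable at cost $2m+3$.* For small $s>0$, proceed as follows.

1. Scale $v$ to $sv$.
2. Add $p$ with error at most $s^2$, obtaining a point $y$.
3. Move to $y+st\nabla h(y)$.
4. Add $-p$ with error at most $s^2$.
5. Scale by $1/s$.

The result differs from $v+t\nabla h(p)$ by at most $2s+|t|L(s\|v\|+s^2)$, which proves the claim. The choice of $s$ requires no knowledge of the vectors $p$ or $\nabla h(p)$.

Now run the method of Lemma 5 in $W$. Let $K$ be its bound on the number of cuts, and put $D=2^K(R+\kappa)$ and $\vartheta=\varepsilon/(4D+4R)$. We keep two lists, initially empty: observed vectors $b_1,\dots,b_j\in W$ and addable vectors $a_1,\dots,a_j$. They satisfy

$$\|b_i\|\le\|\mathcal B\|,\qquad\operatorname{dist}\big(b_i,\operatorname{span}\{b_1,\dots,b_{i-1}\}\big)>\vartheta,\qquad\|a_i-b_i\|\le\delta.$$

In particular, $j\le d$. By back substitution, any vector $\sum_i\beta_ib_i$ of norm at most $D$ has $\sum_i|\beta_i|\le\Gamma$, where $\Gamma>0$ depends only on $d$, $D$, $\vartheta$ and $\|\mathcal B\|$. Fix $\delta=\kappa/(4\Gamma)$.

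All cuts will lie in the span of the $b_i$. Hence the current centre has the form $c=\sum_i\beta_ib_i$, with $\|c\|\le D$. Reset $v$ to $0$, and add $p=\sum_i\beta_ia_i$ with error at most $\min\{\kappa/4,\ \delta\varepsilon/L\}$. The resulting point $y$ satisfies $\|y-c\|\le\kappa/2$.

Obtain the residual $r$ at $y$, and stop if $\|r\|\le\varepsilon$. Otherwise put $b=\nabla h(y)/\|r\|$ and $a=\nabla h(p)/\|r\|$. Then $a$ is addable, $\|b\|\le\|\mathcal B\|$ and $\|a-b\|\le\delta$. Append $a$ and $b$ to the lists if $b$ is farther than $\vartheta$ from the current span.

Let $g$ be the orthogonal projection of $b$ onto the updated span. By (3),

$$\langle g,c-q\rangle\ge\langle b,y-q\rangle-\|\mathcal B\|\,\|y-c\|-\vartheta\|c-q\|>\frac\varepsilon2\ge\kappa\|g\|.$$

Thus $g$ is a valid cut, and there are at most $K+1$ rounds.

Let $m_j$ be the total cost of $a_1,\dots,a_j$. The claim gives $m_{j+1}\le3m_j+3$, so $m_j\le(3^{d+1}-3)/2$. A round takes at most $m_j+2$ moves, hence at most $3^{d+1}+1$ iterations. □

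## EXAMPLES

The following figures and rates are consequences of the theorems, rather than numerical experiments.

**Example 15 (two steps against one).** Let $\mathcal C=\mathbb R^3$, $\mathcal B=I$ and $\varepsilon=10^{-6}R$, with relaxed projections as in Definition 3. By Theorem 12, a two-step rule reaches residual $\varepsilon$ within $701$ projections on every such problem. Every one-step rule needs more than $2.7\times10^{10}$ projections in the worst case.

**Example 16 (an ill-posed operator).** Let $\mathcal B$ be compact with $\sigma_j=j^{-s}$ for all $j$, where $s>0$. For large $N$, Theorem 10 gives

$$E_k(N)\asymp\frac{R}{(k+1)^s\sqrt N}\qquad\text{uniformly for }1\le k\le\frac{\sqrt N}{4s\log N}.$$

At the largest of these depths, Algorithm 1 has residual $O(N^{-(1+s)/2}\log^sN)$.

Now impose the accuracy condition (13). By Theorem 13, for each $\varphi\in[0,\arcsin\eta)$, every fixed depth has worst-case distance at least a constant times $N^{\varphi/\pi-1}\log^{-s}N$. Growing depth is therefore polynomially faster than every fixed depth whenever $s>1-\frac2\pi\arcsin\eta$. For $s\ge1$, this holds however small $\eta>0$ is.

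## COMPUTATIONAL COMPLEXITY PER ITERATION

**Remark 17.** Algorithm 1 stores $k+O(1)$ vectors in each space. An iteration uses one relaxed projection, one product with $\mathcal B$ and one product with $\mathcal B^*$.

If the Gram matrices of the $z_j$ and of the $d_j$ are maintained, then $G_n^{-1}g_n$ follows from a $k\times k$ linear system. Step 4 is a generalized eigenvalue problem of order $k+1$. Taking $O$ to be a Householder reflection, Steps 2–4 need $O(k)$ further vector operations and dense linear algebra of order $k+1$.

Step 1 is trivial when $x_n\in\mathcal C$. In general, (5) reduces it to the $k$ equations

$$\gamma_j+\Big\langle d_j,\ P_{\mathcal C}\Big(x_n+\sum_i\gamma_id_i\Big)-x_n\Big\rangle=0,\qquad j=1,\dots,k.$$

Their left sides form the gradient of a strongly convex function of $\gamma$. This reduction is known from Becker et al. (2019). Theorem 10 treats $\mathcal C$ as a known set and does not count the evaluations of $P_{\mathcal C}$ used to solve these equations.

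## CONCLUSION

For relaxed projections, Polyak's suggestion holds in a precise worst-case form. Retaining $k$ inertial directions replaces the operator norm by $\sigma_{k+1}(\mathcal B)$. When the rank is at least $k+2$ and $N$ is large, no choice of coefficients or step sizes improves on this by more than an absolute constant. For $\mathcal C=\mathcal H_1$, each additional step in recursion (2) raises by exactly one the largest rank that can be handled with logarithmically many projections. That threshold depends on the relaxation, as Theorem 14 shows.

Three questions remain open.

- For recursion (2) itself, with $\mathcal C=\mathcal H_1$ and rank at least $k+2$, our results place the asymptotic constant only between multiples of $\sigma_{k+1}$ and $\sigma_k$.
- Under the accuracy condition (13), the exponents in Theorems 10 and 13 agree only in the limit $\eta\to1$, and the indices of the singular values differ by a logarithmic factor.
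- For exact projections, we do not know whether a bounded number of inertial steps can replace the factor $3^d$ in Theorem 14 by a polynomial in $d$.

## REFERENCES

- Adamu, A., Ogwo, G. N., Okeke, C. C., & Zinsou, B. (2025). A two-step inertial CQ method for split feasibility problems with applications. *Bangmod International Journal of Mathematical and Computational Science*, 11, 23–50.
- Arjevani, Y., Shalev-Shwartz, S., & Shamir, O. (2016). On lower and upper bounds in smooth and strongly convex optimization. *Journal of Machine Learning Research*, 17(126), 1–51.
- Axelsson, O., & Lindskog, G. (1986). On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48, 499–523.
- Becker, S., Fadili, J., & Ochs, P. (2019). On quasi-Newton forward-backward splitting: Proximal calculus and convergence. *SIAM Journal on Optimization*, 29(4), 2445–2481.
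- Ben-Or, M., & Cleve, R. (1992). Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21(1), 54–58.
- Blanchard, M. (2024). Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. *IEEE Symposium on Foundations of Computer Science*.
- Byrne, C. (2002). Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Problems*, 18(2), 441–453.
- Censor, Y., & Elfving, T. (1994). A multiprojection algorithm using Bregman projections in a product space. *Numerical Algorithms*, 8, 221–239.
- Greenbaum, A. (1989). Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra and its Applications*, 113, 7–63.
- Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Springer.
- Karmarkar, I., O'Carroll, L., & Sidford, A. (2025). Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426.
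- Liang, J. (2016). *Convergence rates of first-order operator splitting methods* (Doctoral dissertation). Normandie Université.
- López, G., Martín-Márquez, V., Wang, F., & Xu, H. K. (2012). Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Problems*, 28(8), 085004.
- Luo, H., Agarwal, A., Cesa-Bianchi, N., & Langford, J. (2016). Efficient second order online learning by sketching. *Advances in Neural Information Processing Systems*, 29.
- Marsden, A., Sharan, V., Sidford, A., & Valiant, G. (2022). Efficient convex optimization requires superlinear memory. *Conference on Learning Theory*.
- Mohammed, L. B., Babura, B. I., & Arzuka, I. (2026). Two-step inertial self-adaptive gradient methods for the split feasibility problem with application. *UMYU Scientifica*, 5(2), 131–145.
- Nemirovsky, A. S., & Yudin, D. B. (1983). *Problem complexity and method efficiency in optimization*. Wiley.
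- Nesterov, Y. (2004). *Introductory lectures on convex optimization*. Kluwer.
- Peng, J.-W., Luo, J.-J., & Adamu, A. (2026). A two-step inertial method with a new step-size rule for variational inequalities in Hilbert spaces. arXiv:2601.10370.
- Polyak, B. T. (1987). *Introduction to optimization*. Optimization Software.
- Poon, C., & Liang, J. (2019). Trajectory of alternating direction method of multipliers and adaptive acceleration. *Advances in Neural Information Processing Systems*, 32.
- Rodomanov, A., & Nesterov, Y. (2023). Subgradient ellipsoid method for nonsmooth convex problems. *Mathematical Programming*, 199, 305–341.
- Shor, N. Z. (1985). *Minimization methods for non-differentiable functions*. Springer.
- Vinh, N. T., Hoai, P. T., Dung, L. A., & Cho, Y. J. (2023). A new inertial self-adaptive gradient algorithm for the split feasibility problem and an application to the sparse recovery problem. *Acta Mathematica Sinica, English Series*, 39(12), 2489–2506.
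- Yang, Q. (2004). The relaxed CQ algorithm solving the split feasibility problem. *Inverse Problems*, 20(4), 1261–1266.
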